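# Fading Alone Creates an Exponentially Small Error Floor in Over-the-air Federated Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Huang, Dey and Shi analyzed over-the-air federated policy gradient under the channel condition $\sigma_h^2\le(N+1)m_h^2$. Without it, their bound contains a fading term that neither more rounds nor larger batches remove. We determine when such a floor really occurs. At their largest stepsize, for $N\ge4$ agents and every nonnegative fading law with a finite third moment, the floor is absent on all problems if and only if $\sigma_h^2\le Nm_h^2$. Losses and gradients are bounded in this model, so necessity does not follow from divergence on a quadratic. We construct a two-parameter bandit problem on which rare fading bursts keep undoing the progress of the algorithm. When the stepsize exceeds its critical value by a factor $1+\delta$, the worst-case floor lies between $e^{-C\log(1/\delta)/\delta}$ and $e^{-c/\delta}$. At the critical value, the optimization error after $K$ rounds is $O(\log K/K)$.

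**Index Terms.** Over-the-air aggregation, policy gradient, fading, error floor, lower bound, random stepsizes.

## I. Introduction

Analog aggregation lets many agents upload gradients at once, at the price of multiplying each gradient by a random channel gain [1]. Yang et al. [2] applied it to policy gradient (PG) with $N$ agents, batch size $M$, and gains of mean $m_h$ and variance $\sigma_h^2$. For stepsizes $\alpha\le1/(m_hL)$, their first theorem asserts convergence when $\sigma_h^2\le(N+1)m_h^2$. Their second theorem drops this condition and leaves a residual $\sigma_h^2V^2/((N+1)m_h^2)$, where $V$ bounds the gradient estimates. They attribute the residual to the randomness of the channel. However, it exceeds the trivial bound $V^2$ whenever the condition fails, and no example shows that it is real.

Later work gives upper bounds for natural PG [3] and for heterogeneous networks [4]. The lower bounds of Jha et al. [5] and of Drori and Shamir [6] rely on additive noise. In [2] all agents share one objective, so with large batches and no receiver noise, fading only randomizes the stepsize.

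For such multiplicative noise, the standard descent argument gives convergence under a strict second-moment condition [7], [8]. On quadratics, this is mean-square stability [9]. Individual trajectories near a minimizer obey a weaker condition, the negativity of a Lyapunov exponent [10], and the pathwise divergent example in [11, Prop. 9.5] violates this weaker condition too. Between the two thresholds, large excursions have polynomially small probability [12]–[14], and almost sure convergence is still possible. Indeed, Altschuler and Parrilo [15] accelerate separable convex optimization using random stepsizes far beyond mean-square stability. One might therefore expect the second-moment condition to be unnecessary when gradients are bounded.

In this paper, we show that it is necessary, but that a slight violation costs very little. The contributions are as follows:

- We construct a bounded problem with a positive floor at every stepsize above the mean-square threshold, uniformly in the batch size and without receiver noise.
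- We prove an upper bound at and beyond the threshold. The two bounds locate the exponent of the floor up to a logarithmic factor.
- We deduce that the exact channel condition for [2] is $\sigma_h^2\le Nm_h^2$. The condition stated there is too weak by one agent.

To our knowledge, the first two results are also new for gradient descent with i.i.d. random stepsizes.

Section II describes the model, Section III states the results, Section IV applies them to two channels, and Section V concludes. The proofs are in the appendices.

*Notations:* We write $u_+=\max\{u,0\}$ and $\langle z\rangle=(1+\|z\|^2)^{1/2}$. Positive constants $c,C$, including those in $O(\cdot)$, depend only on $N$ and the fading law. They may change from line to line.

## II. Problem Formulation

### A. Over-the-air Federated Policy Gradient

The agents sample independently from one finite-horizon Markov decision process with loss $l$ and discount factor $\gamma$. Let $J(\theta)$ be the expected cumulative loss of the policy $\pi_\theta$, where $\theta\in\mathbb R^d$. Agent $i$ averages $M$ single-trajectory G(PO)MDP estimates [16] into an unbiased estimate $\hat\nabla J_i(\theta)$. The algorithm of [2] is

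$$\theta^{k+1}=\theta^k-\frac{\alpha}{N}\Big(\sum_{i=1}^Nh_{i,k}\hat\nabla J_i(\theta^k)+n_k\Big).\tag{1}$$

Here $n_k\sim\mathcal N(0,\sigma^2I_d)$, and the gains $h_{i,k}$ are i.i.d. In each round, the gains and the noise are independent of each other, of the samples and of the past. The performance criterion is

$$\mathcal E_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla J(\theta^k)\|^2 .$$

Throughout, $L$ is any Lipschitz constant of $\nabla J$, $V$ is any bound on the norm of a single-trajectory estimate, and $\Delta=J(\theta^0)-\inf J$. In particular, $\|\nabla J\|\le V$.

### B. Critical Stepsize and Fading Floor

Define $\alpha^*$, $\delta$ and $\eta$ by

$$\alpha^*=\frac{2Nm_h}{L(Nm_h^2+\sigma_h^2)},\qquad \alpha=(1+\delta)\alpha^*,\qquad \eta=\frac{\alpha^*L}{N}\sum_{i=1}^Nh_{i,0}.$$

With $\mu=\mathbb E\eta$, we have $\mathbb E\eta^2=2\mu$, that is, $\mathbb E(1-\eta)^2=1$. Sampling noise and receiver noise enter through

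$$\nu=\alpha^2L^2\Big(\frac{(m_h^2+\sigma_h^2)V^2}{NM}+\frac{d\sigma^2}{N^2}\Big).$$

To isolate the effect of fading, set $\sigma=0$ and define the *fading floor*

$$\Phi(\delta)=\sup\ \limsup_{M\to\infty}\ \limsup_{K\to\infty}\ \mathcal E_K/V^2 .$$

The supremum is over all initial points and all $L$-smooth problems that satisfy Assumption 1 below.

## III. Main Results

The first assumption combines the two assumptions of [2].

**Assumption 1.** The loss takes values in $[0,\bar l]$. Moreover, $\|\nabla\log\pi_\theta\|\le G$, and all entries of $\nabla^2\log\pi_\theta$ are at most $F$ in absolute value.

**Assumption 2.** The gains are nonnegative, with $m_h>0$ and a finite third moment.

**Assumption 3.** The support of $\eta$ contains two points $a,b$ with $3<a<b$.

The last assumption is automatic in the cases of interest.

**Lemma 1.** Under Assumption 2, Assumption 3 holds if the gains are unbounded, or if $N\ge4$ and $\sigma_h^2\ge Nm_h^2$.

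*Proof.* See Appendix A.

The next lemma says that the gradient can outgrow its value on a quadratic only if the objective falls by more than the descent lemma guarantees.

**Lemma 2.** Let $J$ be $L$-smooth, let $g=\nabla J(\theta)$, and put
$$D(s)=L\big[J(\theta)-J(\theta-sg/L)\big]-(s-s^2/2)\|g\|^2 .$$
Then $D'(1)\ge0$. For all $s\ge0$, we have $D(s)\ge(s-1)_+D'(1)$ and
$$\|\nabla J(\theta-sg/L)\|^2\le(1-s)^2\|g\|^2+2D'(1)+4D(s).$$

*Proof.* See Appendix A.

We first state the upper bounds. Part (i) is the standard estimate [7], [8], included for completeness.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(i) If $-1<\delta<0$, then
$$\mathcal E_K\le\frac{L\Delta/K+\nu/2}{\mu(1+\delta)|\delta|}.$$

(ii) Under Assumption 3, there are $c,C>0$ such that, for every $\Lambda\ge1$ and $-c\le\delta\le c/\Lambda$,
$$\mathcal E_K\le C\Lambda\Big(\frac{V^2+L\Delta}{K}+\Lambda\nu+V^2e^{-\Lambda}\Big).\tag{2}$$

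*Proof.* See Appendix B.

At $\alpha=\alpha^*$ and for $K\ge3$, the choice $\Lambda=\log K$ gives
$$\mathcal E_K\le C(V^2+L\Delta)\frac{\log K}{K}+C\nu\log^2K .$$
Our main theorem shows that a floor is present at every larger stepsize.

**Theorem 2.** Under Assumptions 2 and 3, there are $\delta_0\in(0,1/2)$ and $C>0$ with the following property. Let $\delta>0$, $\bar\delta=\min\{\delta,\delta_0\}$ and $\sigma=0$. There is an $L$-smooth problem with one state, two actions and $d=2$ that satisfies Assumption 1 with $\bar l=1$ and $G^2,F\le CL$, and on which, from $\theta^0=0$,
$$\mathcal E_K\ge V^2\exp\Big(-\frac{C\log(1/\bar\delta)}{\bar\delta}\Big)>0\qquad\text{for all }K\ge1,\ M\ge1 .$$
Moreover, almost surely $\nabla J(\theta^k)$ does not tend to zero. Both statements also hold with exact gradients.

*Proof.* See Appendix C.

**Remark 1.** The failure is invisible to linearization. Assumption 3 implies $\mathbb E|1-(1+\delta)\eta|<1$ for small $\delta>0$. By convexity, the same holds with $\eta$ replaced by $t\eta$ for any $t\in(0,1]$. With exact gradients and $\sigma=0$, (1) then converges almost surely on every $L$-smooth strongly convex quadratic.

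The idea of the example is as follows. The iterate slides along a valley with a small slope $\ell$, so the objective falls by about $\ell^2$ per round. Ripples push the iterate slightly off the valley floor. Fading amplifies such a displacement to order one with probability about $\ell^p$, where $p<2$ because $\alpha>\alpha^*$. Since $\ell^p\gg\ell^2$, the bursts outweigh the descent. They throw the iterate onto a plateau that leads back toward the start.

**Corollary 1.** Under Assumptions 2 and 3, $\Phi(\delta)=0$ if and only if $\delta\le0$. For all sufficiently small $\delta>0$,
$$e^{-C\log(1/\delta)/\delta}\le\Phi(\delta)\le e^{-c/\delta}.$$

*Proof.* Theorem 2 gives positivity and the lower bound. For $\delta<0$, use Theorem 1(i). For $\delta\ge0$, (2) gives $\Phi(\delta)\le C\Lambda e^{-\Lambda}$. Let $\Lambda\to\infty$ if $\delta=0$, and take $\Lambda=c/\delta$ if $\delta>0$ is small. ∎

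**Corollary 2.** Let Assumption 2 hold, and suppose that $N\ge4$ or that the gains are unbounded. At $\alpha=1/(m_hL)$, the fading floor is zero if and only if $\sigma_h^2\le Nm_h^2$.

*Proof.* Here $\delta=(\sigma_h^2-Nm_h^2)/(2Nm_h^2)$. If $\delta<0$, use Theorem 1(i). Otherwise use Lemma 1 and Corollary 1. ∎

**Remark 2.** For $Nm_h^2<\sigma_h^2<(N+1)m_h^2$ and $\sigma=0$, the bound in [2, Theorem 1] tends to zero as $K,M\to\infty$. (We read $J(\theta^*)$ there as $\inf J$.) Corollary 2 shows that no such bound is possible. The discrepancy comes from [2, Appendix B], where $\mathbb Eh_{i,k}^2$ is evaluated as $\sigma_h^2$ instead of $m_h^2+\sigma_h^2$.

The explicit formula for $L$ in [2] does not avoid the example. The example involves a single decision and so does not depend on $\gamma$. The formula takes every positive value as $\gamma$ ranges over $(0,1)$.

## IV. Examples

We apply the results to the two sets of channel statistics used in [2].

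For Rayleigh fading, $\sigma_h^2/m_h^2=4/\pi-1$. The stepsize range of [2] can be enlarged by the factor $2N/(N-1+4/\pi)$ without creating a fading floor. No larger factor is possible.

For the heavy fading with $\sigma_h^2=10m_h^2$, take $\alpha=1/(m_hL)$. Nine agents satisfy the condition of [2], but they give $\delta=1/18$ and hence a positive floor. Ten agents are critical, and the optimization error is $O(\log K/K)$. With eleven or more it is $O(1/K)$. For any $N$, multiplying this stepsize by $2N/(N+10)$ gives a zero floor.

## V. Conclusion

With bounded losses, fading alone creates a worst-case floor exactly when the stepsize exceeds $\alpha^*$, under Assumptions 2 and 3. Just above $\alpha^*$, the floor is smaller than every power of the excess.

Our two bounds on its exponent differ by a factor $\log(1/\delta)$, which we have not removed. We also leave open whether one policy parameter suffices for the example, and whether Assumption 3 can be dropped.

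## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The unbounded case is immediate. Otherwise, let $h_{\max}$ be the largest support point of the gain, and put $\kappa=\sigma_h^2/m_h^2\ge N$. Since $\mathbb Eh_{i,k}^2\le h_{\max}m_h$, the support of $\eta$ contains
$$b=\alpha^*Lh_{\max}\ge\frac{2N(1+\kappa)}{N+\kappa}\ge N+1 .$$
The gain is not constant. Replacing one of the $N$ gains by a smaller support point gives a support point $a$ of $\eta$ with
$$b>a\ge\frac{N-1}{N}\,b\ge N-\frac1N>3 .\qquad∎$$

*Proof of Lemma 2.* The function $Q=\frac L2\|\cdot\|^2-J$ is convex and $2L$-smooth. Put $\theta_s=\theta-sg/L$ and $e(s)=\nabla J(\theta_s)-(1-s)g$. Direct computation gives
$$D(s)/L=Q(\theta_s)-Q(\theta)-\nabla Q(\theta)^\top(\theta_s-\theta),$$
$$e(s)=\nabla Q(\theta)-\nabla Q(\theta_s),\qquad D'(s)=e(s)^\top g .$$

Thus $D$ is convex with $D(0)=D'(0)=0$. For $s\ge0$, it follows that $D(s)\ge0$, $D'(s)\ge0$, $D(s)\ge(s-1)_+D'(1)$ and $(1-s)D'(s)\le D'(1)$.

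The Bregman divergence of a convex $L'$-smooth function is at least $1/(2L')$ times the squared norm of the gradient difference [17, Theorem 2.1.5]. Hence $\|e(s)\|^2\le4D(s)$. Expanding $\|(1-s)g+e(s)\|^2$ finishes the proof. ∎

## Appendix B: Proof of Theorem 1

Put $g_k=\nabla J(\theta^k)$ and $s_k=\frac{\alpha L}{N}\sum_ih_{i,k}$. The variable $s_k$ is independent of $\theta^k$ and distributed as $(1+\delta)\eta$. Write (1) as $\theta^{k+1}=\tilde\theta^k-\zeta_k/L$, where
$$\tilde\theta^k=\theta^k-\frac{s_k}{L}g_k,\qquad \zeta_k=\frac{\alpha L}{N}\Big(\sum_ih_{i,k}\big(\hat\nabla J_i(\theta^k)-g_k\big)+n_k\Big).$$
Given $\theta^k$ and the gains, $\zeta_k$ has mean zero. Also $\mathbb E\|\zeta_k\|^2\le\nu$. Smoothness therefore gives
$$L\,\mathbb EJ(\theta^{k+1})\le L\,\mathbb EJ(\tilde\theta^k)+\nu/2 .$$

Let $D_k$ be the function of Lemma 2 at $\theta^k$. Since $\mathbb E(s_k^2/2-s_k)=\mu\delta(1+\delta)$, telescoping yields
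$$0\le\bar D:=\frac1K\sum_{k<K}\mathbb ED_k(s_k)\le\frac{L\Delta}{K}+\frac\nu2+\mu\delta(1+\delta)\mathcal E_K.\tag{3}$$
This proves (i).

For (ii), rescale so that $V=1$. We have $\mathbb E(1-\eta)^2=1$, and $|1-\eta|>2$ with positive probability. Hence $\mathbb E|1-\eta|<1$. So there is $c_1\in(0,1)$ such that, for small $|\delta|$,
$$\mathbb E|1-s_k|\le1-c_1,\qquad \mathbb E(s_k-1)_+\ge c_1 .$$
By Lemma 2, the variable $P_k=2D_k'(1)+4D_k(s_k)\ge0$ satisfies $\mathbb EP_k\le(4+2/c_1)\,\mathbb ED_k(s_k)$.

Set $p=2-1/\Lambda$ and $t=c_1/(4\Lambda)$. By convexity in the exponent, for $\delta\le c/\Lambda$,
$$\mathbb E|1-s_k|^p\le\Big(1-\frac1\Lambda\Big)\mathbb E(1-s_k)^2+\frac1\Lambda\mathbb E|1-s_k|\le1+C\delta_+-\frac{c_1}\Lambda\le1-2t .$$

Since $\|g_{k+1}\|\le\|\nabla J(\tilde\theta^k)\|+\|\zeta_k\|$, Young's inequality and Lemma 2 give
$$\|g_{k+1}\|^2\le(1+t)(1-s_k)^2\|g_k\|^2+\big(2P_k+2\|\zeta_k\|^2/t\big).$$
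Raise this to the power $p/2$. The map $u\mapsto u^{p/2}$ is subadditive. It also satisfies $u^{p/2}\le2(u+e^{-\Lambda})$, as one sees by treating $u\ge e^{-\Lambda}$ and $u<e^{-\Lambda}$ separately. Thus
$$\mathbb E\|g_{k+1}\|^p\le(1-t)\mathbb E\|g_k\|^p+C\,\mathbb ED_k(s_k)+4\nu/t+2e^{-\Lambda}.$$

Summing over $k$ and using $\|g_k\|^2\le\|g_k\|^p\le1$, we obtain
$$t\,\mathcal E_K\le1/K+C\bar D+4\nu/t+2e^{-\Lambda}.$$
Now insert (3). If $c$ is small enough, the resulting term $C\delta_+\mathcal E_K$ is at most $t\mathcal E_K/2$. Moving it to the left proves (2). ∎

## Appendix C: Proof of Theorem 2

In this appendix we write $\delta$ for $\bar\delta$. Thus $\alpha\ge(1+\delta)\alpha^*$, and $\delta$ may be assumed smaller than any given constant.

We build a function $f$ of $z=(x,y)\in\mathbb R^2$ and study the Markov chain
$$z_{k+1}=z_k-\eta_k\nabla f(z_k).$$
Given the past, the step $\eta_k\ge0$ may have any law that depends only on $z_k$ and satisfies
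$$\mathbb E\eta_k=\mu,\qquad\mathbb E\eta_k^2\ge2\mu,\qquad\mathbb E\eta_k^3\le8\,\mathbb E\eta^3,\tag{4}$$
$$\mathbb P(|\eta_k-a|\le\iota)\ge q,\qquad\mathbb P(|\eta_k-b|\le\iota)\ge q.\tag{5}$$
The constant $\iota>0$ is chosen in Step 3, independently of the constant $q>0$. Step 5 realizes such a chain as (1).

Put
$$\lambda=1+\delta/2,\quad\beta=c_0\delta,\quad p=2-2\beta,\quad r=2+\beta,\quad H=1/\beta .$$
By (4), $\mathbb E(1-\lambda\eta_k)^2\ge1+\mu\delta$. We use $u^2-u^p\le2\beta u^3$ for $u\ge0$, together with $\mathbf 1\{\eta_k>H\}\le\beta\eta_k$. This gives
$$\mathbb E\big[|1-\lambda\eta_k|^p\,\mathbf 1\{\eta_k\le H\}\big]\ge1+\mu\delta-C\beta\ge\rho:=1+\mu\delta/2,\tag{6}$$
where we fix $c_0$ small enough for the last inequality.

### Step 1: Two deterministic maps

Fix $2<R<R'<a-1$. Choose an even $C^2$ function $w$ with $|w''|\le1$ that equals $x^2/2$ on $[-1,1]$, is nondecreasing on $[0,\infty)$, and is constant on $[R,\infty)$. This is possible because $R>2$. A *word* is a finite sequence of steps $s\in\{a,b\}$.

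**Lemma 3.**

(i) There is $x_*\in(0,1/(2b))$ such that, whenever $x_*\le|x|\le2bx_*$, some word leads to $|x|>R'$ under the map $x\mapsto x-sw'(x)$.

(ii) For every $A>0$ and every $(X,\varphi)$, some word leads to $|X|>A$ under the map
$$(X,\varphi)\mapsto\big((1-s)X+s\sin\varphi,\ \varphi+\pi s/b\big).$$

*Proof.* (i) While $|x|\le1$, a step $s$ multiplies $|x|$ by $s-1$. The products $(a-1)^{n-j}(b-1)^j$ for $0\le j\le n$ form a geometric progression with ratio $(b-1)/(a-1)$. For large $n$, its last term exceeds $(a-1)^{n+1}$. Hence every interval $(u,\,u(b-1)/(a-1)]$ with $u$ large contains such a product.

Take $u=R'/((b-1)|x|)$, which is large when $x_*$ is small. The corresponding word increases $|x|$ to a value in $(R'/(b-1),\,R'/(a-1)]\subset(0,1)$. One more step $b$ gives $|x|>R'$.

(ii) A step $b$ multiplies $W=X-\frac b{b-2}\sin\varphi$ by $1-b$. It therefore suffices to have $W\ne0$ after zero, one or two steps $a$.

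Suppose that $W=0$ at all three times. Put $\vartheta=\pi a/b\in(0,\pi)$, $u_j=\sin(\varphi+j\vartheta)$ and $t=1-2a/b$. Then $u_1=tu_0$ and $u_2=tu_1$. The identity $u_2-2u_1\cos\vartheta+u_0=0$ becomes
$$(t^2-2t\cos\vartheta+1)\,u_0=0 .$$
The first factor is positive, so $u_0=u_1=0$. This is impossible for $\vartheta\in(0,\pi)$. ∎

The maps are continuous and the target inequalities are strict. On a compact set of starting points, finitely many words therefore suffice. They can be chosen to still succeed when each update is perturbed by at most a small positive constant.

### Step 2: The objective

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1/2,1/2]$, and zero outside $(-1,1)$. Define
$$\ell(y)=\delta^3\langle y\rangle^{-1-\beta},\qquad\varphi(y)=\frac\pi b\int_0^y\frac{du}{\ell(u)},\qquad\psi(z)=-\frac{\delta^3}\beta\langle z\rangle^{-\beta}.$$
Then $\nabla\psi(z)=\omega(z)z$, where $\omega(z)=\delta^3\langle z\rangle^{-r}$. Set

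$$\begin{aligned}f(x,y)={}&\lambda w(x)-\chi\Big(\frac x{x_*}\Big)\int_0^y\ell(u)\,du+\Big(1-\chi\Big(\frac x{x_*}\Big)\Big)\psi(z)\\&-\delta^2\ell(y)\,x\,\chi\Big(\frac x{\ell(y)}\Big)\sin\varphi(y).\end{aligned}$$

The four terms give the valley, the slope along its floor, the inward slope of the plateau, and the ripples.

**Lemma 4.** Write $\ell=\ell(y)$. The function $f$ is $C^2$ and has the following properties.

(a) $|f|\le C$, $\|\nabla f\|\le C$ and $\|\nabla^2f\|\le1+\delta$.

(b) Everywhere, $|f_y|\le C\ell$ and $|f_x-w'(x)|\le C\delta$. If $|x|\le1$, then $|f_x-x|\le C(\delta|x|+\delta^2\ell)$.

(c) If $|x|\le x_*/2$, then $f_y=-(1+O(\delta^2))\ell$. In this strip, $f_x=\lambda x-\delta^2\ell\sin\varphi(y)$ for $|x|\le\ell/2$, and $f_x=\lambda x$ for $|x|\ge\ell$.

(d) If $|x|\ge x_*$, then $\nabla f=(\lambda w'(x),0)+\omega(z)z$.

*Proof.* Both $\int_{\mathbb R}\ell$ and $|\psi|$ are $O(\delta^3/\beta)=O(\delta^2)$. Also $|\ell'|\le\ell$, $|\ell''|\le C\ell$ and $|\psi_y|\le\ell$. Hence the second and third terms of $f$ are $O(\delta^2)$, as are their derivatives up to order two. Their $x$-derivatives vanish for $|x|\le x_*/2$.

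The fourth term is $-\delta^2\ell^2\,\Omega(x/\ell)\sin\varphi$ with $\Omega(u)=u\chi(u)$. It is supported on $|x|\le\ell$, and $|\varphi'|,|\varphi''|\le C/\ell$. Its derivatives of order $j\le2$ are therefore $O(\delta^2\ell^{2-j})$.

Thus $\|\nabla^2f\|\le\lambda+C\delta^2\le1+\delta$. The other claims follow from these estimates and the definition of $\chi$. ∎

### Step 3: Escape from the valley

**Lemma 5.** Let $|x_0|\le x_*$, $\ell_0=\ell(y_0)$ and $n(y_0)=\lceil C\delta^{-1}\log(1/\ell_0)\rceil$. With probability at least $\delta^C\ell_0^p$, there is $k\le n(y_0)$ such that $|x_k|>R'$ and $|y_k-y_0|\le1$.

*Proof.* We only use paths whose steps are at most $H$. On such a path, Lemma 4(b), $|\ell'|\le\ell$ and induction give, for $k\le n(y_0)$,
$$|y_k-y_0|\le Cn(y_0)H\ell_0\le C\delta\log(1/\delta),\qquad \ell_0/2\le\ell(y_k)\le2\ell_0 .$$
Here we used $\ell_0\le\delta^3$.

Require $\iota\le\min\{1,(b-3)/2\}$. By Lemma 4(b), we can fix a large constant $A$ such that
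$$2|x_k|\le|x_{k+1}|\le2b|x_k|\quad\text{whenever }|\eta_k-b|\le\iota\text{ and }A\delta^2\ell_0\le|x_k|\le1.\tag{7}$$

To *prescribe* a step means to require that it lie within $\iota$ of a given letter. By (5), this has conditional probability at least $q$. We use five stages and skip any stage whose goal already holds.

*Stage 1: reach $|x|>A\delta^2\ell_0$.* Put $X=x/(\delta^2\ell_0)$. The pair $(X,\varphi(y))$ starts in the compact set $[-A,A]\times\mathbb R/2\pi\mathbb Z$. During a bounded number of prescribed steps, $X$ stays bounded and $\ell(y)=(1+O(\delta^3))\ell_0$. In particular, $|x|\le\ell(y)/2$. By Lemma 4(c), each update is then within $O(\delta+\iota)$ of the map in Lemma 3(ii). For small $\iota$, a prescribed word of bounded length gives $A<|X|\le C$.

*Stage 2: reach $|x|\ge4\ell_0$.* By (7), $O(\log(1/\delta))$ prescribed steps $b$ suffice. They end with $|x|\le8b\ell_0<\delta^2$.

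*Stage 3: reach $|x|\ge\delta^2$.* Restart the time index and prescribe nothing. Stop when $|x_k|$ leaves $[2\ell_0,\delta^2)$, when a step exceeds $H$, or at time $\lceil p\log(1/\ell_0)/\log\rho\rceil$. Until then, $x_{k+1}=(1-\lambda\eta_k)x_k$ by Lemma 4(c). By (6), the stopped process
$$Z_k=\rho^{-k}|x_k|^p\,\mathbf 1\{\eta_0,\dots,\eta_{k-1}\le H\}$$
is a submartingale, and $Z_0\ge(4\ell_0)^p$.

Call the stage successful if it stops with $|x|\ge\delta^2$ and no step has exceeded $H$. On success, $|x|\le2H\delta^2<x_*$, so the final value of $Z$ is at most $1$. In every other case, that value is at most $(2\ell_0)^p$. The success probability is thus at least $(4^p-2^p)\ell_0^p\ge\ell_0^p$.

*Stage 4: reach $|x|\ge x_*$.* By (7), $O(\log(1/\delta))$ prescribed steps $b$ lead to $x_*\le|x|\le2bx_*$.

*Stage 5: reach $|x|>R'$.* By Lemma 4(b), each prescribed update is within $O(\delta+\iota)$ of the map in Lemma 3(i). For small $\iota$, a word of bounded length suffices.

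We now fix $\iota$ small enough for Stages 1 and 5. The stages take at most $n(y_0)$ steps in total. They all succeed with probability at least $q^{C\log(1/\delta)}\ell_0^p$, which has the claimed form. ∎

### Step 4: Returns to a bounded set

We use a drift argument over random time intervals, in the manner of Meyn and Tweedie [18]. For a large constant $C_1$, define
$$Y=\delta^{-C_1/\delta},\qquad\mathcal B=\{|x|\le R,\ |y|\le Y\},\qquad\mathcal R=\mathcal B\cup\{|x|\le x_*\}.$$

**Lemma 6.** From every point of $\mathcal B$, the expected return time to $\mathcal B$ is at most $T_*=C\delta^{-8}Y^3$.

*Proof.* Let $U(z)=|y|^r+\delta^4|x|^r$. We first show that
$$\mathbb E[U(z_{k+1})-U(z_k)\mid z_k]\le-2\delta^8+C\,\mathbf 1\{z_k\in\mathcal R\}.\tag{8}$$
For $0\le\omega\le\delta^3$, Taylor's formula and (4) give
$$\mathbb E|1-\omega\eta_k|^r\le1-r\mu\omega+C\omega^2\le1-\mu\omega .$$
Three estimates now prove (8).

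- If $|x|\ge R$, then $z_{k+1}=(1-\omega\eta_k)z_k$ by Lemma 4(d). The drift is at most $-\mu\omega U\le-c\delta^7$.
- If $x_*\le|x|\le R$ and $|y|\ge1$, then $y_{k+1}=(1-\omega\eta_k)y_k$ and $\mathbb E|x_{k+1}|^r\le C$. The drift is at most $-\mu\omega|y|^r+C\delta^4\le-c\delta^3$.
- At any point with $|x|\le R$, Lemma 4(b) gives $|y_{k+1}|^r-|y_k|^r\le C\eta_k(1+\eta_k)^2\langle y_k\rangle^{r-1}\ell(y_k)$. Since $\langle y\rangle^{r-1}\ell(y)=\delta^3$ and $\mathbb E|x_{k+1}|^r\le C$, the drift is at most $C$.

Let $z_0\in\mathcal R$. Put $n=1$ if $z_0\in\mathcal B$, and $n=n(y_0)$ otherwise. A *cycle* runs until $\tau=\min\{k\ge n:z_k\in\mathcal R\}$. At most $n$ of the points $z_0,\dots,z_{\tau-1}$ lie in $\mathcal R$. Sum (8) up to $\min\{\tau,j\}$ and let $j\to\infty$. Since $U\ge0$, we get $\mathbb E\tau<\infty$, and Fatou's lemma gives
$$\mathbb EU(z_\tau)+2\delta^8\,\mathbb E\tau\le U(z_0)+Cn.\tag{9}$$

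Next we show that cycles starting in $\mathcal R\setminus\mathcal B$ are long on average. Suppose that the escape of Lemma 5 first occurs at time $k\le n$. The chain then moves radially. As long as $z_j=t_jz_k$ with $t_j\in[R/R',1]$, we have $|x_j|>R$ and
$$t_j\ge t_{j+1}\ge t_j-C\delta^3\langle y_0\rangle^{-r}\eta_j .$$
Apply Markov's inequality to the sum of the next $\lceil\langle y_0\rangle^r\rceil$ steps. With conditional probability at least $1-C\delta^3\ge1/2$, the chain stays outside $\mathcal R$ throughout these steps, and then $\tau\ge\langle y_0\rangle^r$. Since $p(1+\beta)\le2$, it follows that
$$\mathbb E\tau\ge\tfrac12\delta^C\ell_0^p\langle y_0\rangle^r\ge\delta^{C+7}\langle y_0\rangle^\beta .$$

On the other hand, $\log u\le(2/\beta)u^{\beta/2}$ gives $n(y_0)\le C\delta^{-2}\langle y_0\rangle^{\beta/2}$. Here $\langle y_0\rangle^{\beta/2}\ge Y^{\beta/2}=\delta^{-c_0C_1/2}$. None of the other constants depends on $C_1$. So for large $C_1$, the term $Cn$ in (9) is at most $\delta^8\mathbb E\tau$.

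Consequently, every $z_0\in\mathcal R$ satisfies
$$\mathbb EU(z_\tau)+\delta^8\,\mathbb E\tau\le U(z_0)+C\,\mathbf 1\{z_0\in\mathcal B\}.$$
Start in $\mathcal B$ and concatenate cycles until one ends in $\mathcal B$. By the strong Markov property and monotone convergence, their expected total length is at most $\delta^{-8}(\max_{\mathcal B}U+C)\le T_*$. ∎

Now take $z_0=0$. By Lemma 6, the chain visits $\mathcal B$ infinitely often almost surely, and its $j$th return time has mean at most $jT_*$. Apply Markov's inequality with $j=\lfloor K/(2T_*)\rfloor$. With probability at least $1/2$, at least $j+1\ge K/(2T_*)$ of the points $z_0,\dots,z_{K-1}$ lie in $\mathcal B$.

Lemma 4 bounds the gradient from below in three ranges:

- $|f_y|\ge\ell/2$ for $|x|\le x_*/2$;
- $|f_x|\ge x_*/4$ for $x_*/2\le|x|\le1$;
- $|f_x|\ge\omega(z)$ for $|x|\ge1$.

Hence $\|\nabla f\|\ge c\delta^3Y^{-3}$ on $\mathcal B$. Therefore, almost surely $\nabla f(z_k)$ does not tend to zero, and for every $K\ge1$,
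$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(z_k)\|^2\ge c\,\delta^{14}Y^{-9}\ge\delta^{C/\delta}.\tag{10}$$

### Step 5: The bandit problem

Let $C_f$ be the bound on $|f|$ from Lemma 4(a), and let $\varsigma\le1/6$ be a small positive constant. An episode consists of one choice between two actions, with losses $1$ and $0$. The policy chooses the first action with probability
$$J(\theta)=1-2\varsigma+\frac{\varsigma}{C_f}f(\theta/u),\qquad u^2=\frac{\alpha\varsigma}{C_f\,\alpha^*L}.$$
This probability is also the expected loss.

With $z=\theta/u$, we have
$$\nabla^2J=\frac{\alpha^*L}\alpha\nabla^2f,\qquad\|\nabla J\|^2=\frac{\varsigma\,\alpha^*L}{C_f\,\alpha}\|\nabla f\|^2 .$$
Since $\alpha\ge(1+\delta)\alpha^*$, the objective is $L$-smooth. Both action probabilities are at least $\varsigma$, so Assumption 1 holds with $G^2,F\le CL$. Since $J\ge1/2$, we may take $V=2\sup\|\nabla J\|$.

The G(PO)MDP estimate of agent $i$ is $\xi_i\nabla J(\theta)$, where $MJ(\theta)\xi_i$ is binomial with parameters $M$ and $J(\theta)$. The $\xi_i$ are independent and lie in $[0,2]$. They have mean $1$ and variance at most $6\varsigma$. For exact gradients, put $\xi_i=1$. Thus (1) with $\sigma=0$ becomes
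$$z_{k+1}=z_k-\eta_k\nabla f(z_k),\qquad\eta_k=\frac{\alpha^*L}N\sum_ih_{i,k}\xi_i .$$

Given $z_k$ and the gains, $\eta_k$ has mean $\tilde\eta_k=\frac{\alpha^*L}N\sum_ih_{i,k}$ and variance at most $6\varsigma\tilde\eta_k^2$. It is also at most $2\tilde\eta_k$. Since $\tilde\eta_k$ is distributed as $\eta$, this gives (4).

For (5), choose $\varsigma\le\iota^2/(48(b+1)^2)$. Chebyshev's inequality then gives (5) with
$$q=\tfrac12\min_{s\in\{a,b\}}\mathbb P(|\eta-s|\le\iota/2)>0 .$$

No constant depends on $M$. Finally, $\|\nabla J\|^2/V^2\ge c\|\nabla f\|^2$ by Lemma 4(a), so (10) proves the theorem. ∎
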